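\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{definition}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{exa}{Example}
\newtheorem*{claimH}{Claim H}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\bar{V}}
\newcommand{\pc}{\partial^{\circ}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Op}{\mathcal{O}}
\newcommand{\cco}{\overline{\mathrm{co}}^{*}}

\title{Costates and the Envelope Theorem in Nonsmooth Dynamic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove an envelope theorem for deterministic dynamic programming in a Banach space without concavity, regularity, interiority, or a constraint qualification. It represents the Clarke differential of a Lipschitz value function by costates. Under separability or compactness, any single optimal path suffices at a generic state. This corrects and extends a theorem of Hosoya. For three classes of finite-dimensional models, we show that the Euler inclusion alone determines the Clarke differential. An example shows that this is false in general.
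\end{abstract}

\section{Introduction}
When a parameter of a smooth maximization problem changes, the maximum value is affected both directly and through the maximizer. The envelope theorem says that the second effect is zero to first order. Applied to the {\bf Bellman equation}
\[\V(x)=\max\{w(x,y)+\delta \V(y)\mid y\in \Gamma(x)\},\]
it suggests that
\[\V'(x)=\frac{\partial w}{\partial x}(x,y)\]
for an optimal $y$. Three things can spoil this formula: the optimizer may not be unique, the constraint may bind, and $w$ may have a kink at $(x,y)$. In the last two cases, the marginal value of the state depends on later periods, and possibly on all of them.

Benveniste and Scheinkman \cite{BS} established the formula for smooth concave models with interior solutions. Mordukhovich and Sagara \cite{MS,MS2} studied its nonsmooth version
\begin{equation}\label{single}
\pc\V(x)\subset \pc_xw(x,y),
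\end{equation}
where $\pc$ is the Clarke differential. Hosoya \cite[Theorem 3]{H} allowed unbounded payoffs and asserted (\ref{single}) for some optimal $y$. The hypotheses of that theorem include compactness of $\Gamma(x)$, regularity of $w$, and a viability condition in place of interiority.

Two difficulties remain. First, these hypotheses do not imply (\ref{single}): they hold in Example \ref{ex1} below, where (\ref{single}) fails at every state for every optimizer. Second, regularity excludes concave kinks, and viability typically excludes a binding irreversibility constraint.

We replace the right-hand side of (\ref{single}) by initial values of {\bf costates}, that is, solutions to the Euler inclusion along an optimal path. Theorem \ref{main} represents $\pc\V(x)$ by costates at every state, without regularity, viability, or compactness. If the space is separable, or the policy is compact-valued and upper hemi-continuous, then on a residual set each single optimal path yields all of $\pc\V(x)$. Corollary \ref{cor1} recovers (\ref{single}) itself on a residual set, without regularity. Theorem \ref{ae} concerns monotone models, polyhedral models below a sharp threshold for $\delta$, and semialgebraic models with small $\delta$. In these models, at almost every state, $\V$ is strongly differentiable and {\it every} bounded costate starts at its derivative, even if the path lies on a kink or a constraint forever.

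The closest earlier results are as follows. Upper estimates by one-period multipliers are well known; see \cite{C83,M}, Morand et al.\ \cite{MRT} for dynamic programming, and Bouza et al.\ \cite{BQT} for general Banach spaces. Part b) of Theorem \ref{main} is their infinite-horizon counterpart. Differentiability at interior optimal choices of nonconcave models with differentiable payoffs is treated in \cite{CS,RZ}. For concave models, Rinc\'on-Zapatero and Santos \cite{RS} allow binding constraints, and Marimon and Werner \cite{MW} allow nonunique multipliers. Bolte et al.\ \cite{BPT} showed, under a constraint qualification, that all multipliers of a {\it static} definable problem give the gradient of the value almost everywhere. Their theorem does not cover an infinite horizon, and Example \ref{ex2} shows that its conclusion can then fail. To our knowledge, the generic statements above and Theorem \ref{ae} are new.

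Section 2 collects the tools. Section 3 contains the results and an application to optimal growth, and Section 4 concludes. Auxiliary proofs are in the appendix.

\section{Definitions and Preliminary Results}
Let $X$ be a Banach space with dual $X'$. The space $\R^n$ has the Euclidean norm, and $X^2$ has the norm $(\|x\|^2+\|y\|^2)^{1/2}$. We write $B_r(x)$ for an open ball, $d_T$ for the distance to a set $T$, and $\cco$ for the weak* closed convex hull. A subset of an open set $U$ is {\bf residual} if its complement in $U$ is a countable union of nowhere dense sets.

\subsection{Clarke Differentials}
For a locally Lipschitz function $f$ on an open set $U\subset X$, put
\[f^{\circ}(x;v)=\limsup_{x'\to x,\ s\downarrow 0}\frac{f(x')-f(x'-sv)}{s},\qquad
f^{-}(x;v)=\limsup_{s\downarrow 0}\frac{f(x)-f(x-sv)}{s}.\]
The {\bf Clarke differential} $\pc f(x)$ is the nonempty, convex, weak* compact subset of $X'$ whose support function is $f^{\circ}(x;\cdot)$. We call $f$ {\bf regular} at $x$ if the one-sided directional derivative $f'(x;v)$ exists and equals $f^{\circ}(x;v)$ for all $v$. It is {\bf strongly differentiable} at $x$ if $\pc f(x)$ is a singleton.

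We use the basic calculus of \cite[Chapter 2]{C83}. In particular, $f^{\circ}(\cdot;v)$ is upper semi-continuous, $\pc(-f)=-\pc f$, $\pc(f+g)\subset\pc f+\pc g$, and $0\in \pc f(x)$ at a local minimum. In $\R^n$, $\pc f(x)$ is the convex hull of the limits of gradients at nearby points outside any given null set.

The first proposition below is Clarke's exact penalization. The second is the generic pseudo-regularity theorem of Giles and Sciffer \cite{GS}.

\begin{prop}\label{pen}
Let $z\in T\subset X$. If $f$ is $K$-Lipschitz on $B_{2r}(z)$ and nonnegative on $T\cap B_{2r}(z)$, then $f+Kd_T\ge 0$ on $B_r(z)$.
\end{prop}

\begin{prop}\label{gs}
If $X$ is separable and $f:U\to\R$ is locally Lipschitz, then $f^-(x;\cdot)=f^{\circ}(x;\cdot)$ for all $x$ in a residual subset of $U$.
\end{prop}

We also need two classical theorems. By {\bf Fort's theorem} \cite{Fo}, an upper hemi-continuous map between metric spaces with nonempty compact values is lower hemi-continuous at each point of a residual set. By the {\bf minimax theorem} \cite{Fa}, $\max_m\inf_aL(m,a)=\inf_a\max_mL(m,a)$ if $m$ ranges over a compact convex set, $a$ ranges over a vector space, and $L$ is affine in each variable and continuous in $m$.

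\subsection{Path Differentiability}
A locally Lipschitz function $f$ on an open set $\Omega\subset\R^k$ is {\bf path differentiable} if, for each Lipschitz curve $\gamma$ in $\Omega$ and almost all $s$,
\[(f\circ\gamma)'(s)=\langle \xi,\gamma'(s)\rangle\quad\mbox{for all }\xi\in\pc f(\gamma(s)).\]
Convex, concave, regular, and semialgebraic locally Lipschitz functions have this property, and it is preserved by sums and compositions; see \cite{BP}. Optimal policies can jump, so we need a version for discontinuous curves.

\begin{prop}\label{curve}
Let $f$ be path differentiable on $\Omega$, let $I$ be an interval, and let $\gamma:I\to\Omega$ be differentiable almost everywhere. Then, for almost all $s$, the number $\langle\xi,\gamma'(s)\rangle$ is the same for all $\xi\in\pc f(\gamma(s))$.
\end{prop}

\subsection{Semialgebraic Sets}
A set is {\bf semialgebraic} if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A map is semialgebraic if its graph is. Sets defined from semialgebraic sets by first-order formulas are semialgebraic. Semialgebraic correspondences have semialgebraic selections, and a semialgebraic function of one variable is piecewise $C^1$ and piecewise monotone, with finitely many pieces. See \cite{BCR}. We quote the following quantitative form of quantifier elimination from Renegar \cite{Re}.

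\begin{prop}\label{qe}
There is an absolute constant $C$ with the following property. Consider a prenex formula with $\ell\ge 1$ free variables and $\omega$ blocks of quantifiers of sizes $k_1,\dots,k_{\omega}$, involving at most $m\ge2$ real polynomials of degree at most $d\ge 2$. It is equivalent to a quantifier-free formula in which the number and the degrees of the polynomials are at most $(md)^{C^{\omega}\ell k_1\cdots k_{\omega}}$.
\end{prop}

\section{Main Result}
\subsection{The Model}
We study the reduced form problem
\begin{align}
\max~~~~~&\sum_{t=0}^{\infty}\delta^tw(x_t,x_{t+1})\nonumber\\
\mbox{subject to }~&x_{t+1}\in\Gamma(x_t),\quad x_0=x.\label{RF}
\end{align}
Here $0<\delta<1$, the state space $S$ is a subset of $X$, the map $\Gamma:S\twoheadrightarrow S$ has nonempty values and graph $T$, and $w:T\to\R\cup\{-\infty\}$. We assume that the series has a sum in $\R\cup\{-\infty\}$ for each feasible sequence, and that the supremum $\V(x)$ of these sums is less than $+\infty$. Splitting off the first term gives
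\begin{equation}\label{B}
\V(x)\ge w(x,y)+\delta\V(y)\quad\mbox{for all }(x,y)\in T.
\end{equation}
The {\bf policy function} $G(x)$ is the set of $y\in\Gamma(x)$ for which equality holds. A {\bf policy path} from $x$ is a sequence $\pi=(x_t)$ with $x_0=x$ and $x_{t+1}\in G(x_t)$ for all $t$. Let $\Op(x)$ be the set of such paths, and write $z_t=(x_t,x_{t+1})$. If $\V(x)$ is finite, every solution to (\ref{RF}) is a policy path, and a policy path along which $\V$ is bounded above is a solution.

Fix a nonempty open set $W\subset S$. We consider the following requirements, of which the third is needed only for some statements.
\begin{enumerate}[i)]
\item $\V$ is real-valued and locally Lipschitz on $W$.
\item $\emptyset\ne G(x)\subset W$ for all $x\in W$. Moreover, there is a locally Lipschitz function on an open neighborhood $\Omega$ of $\mathrm{gph}\,G=\{(x,y)\mid x\in W,\ y\in G(x)\}$ that agrees with $w$ on $T\cap\Omega$. We denote it by $w$ as well.
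\item $G$ is compact-valued and upper hemi-continuous on $W$.
\end{enumerate}
Requirement i) makes $\pc\V$ meaningful. Lemma \ref{lip} gives a sufficient condition for it.

For $z\in T\cap\Omega$, define
\[\D(z)=\pc w(z)-\bigcup_{K\ge0}K\pc d_T(z),\qquad \E(z)=\{\rho(\xi-\xi')\mid \rho\ge0,\ \xi,\xi'\in\D(z)\}.\]
A {\bf costate} along a policy path $\pi$ is a sequence $(p_t)$ in $X'$ that satisfies the {\bf Euler inclusion}
\begin{equation}\label{EI}
(p_t,-\delta p_{t+1})\in\D(x_t,x_{t+1})\quad\mbox{for all }t\ge0.
\end{equation}
If $w$ is $C^1$ and $z_t$ is interior to $T$, this reads $p_t=w_x(z_t)$ and $w_y(z_t)+\delta p_{t+1}=0$. In that case $\E(z_t)=\{0\}$. In general, $\E$ measures the indeterminacy caused by kinks and constraints. Put
\begin{align*}
\Lambda(\pi)&=\{p_0\mid (p_t)\mbox{ is a costate along }\pi,\ p_t\in\pc\V(x_t)\mbox{ for all }t\},\\
\Lambda_b(\pi)&=\{p_0\mid (p_t)\mbox{ is a bounded costate along }\pi\}.
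\end{align*}
The definition of $\Lambda_b(\pi)$ involves only $w$, $T$, $\delta$, and $\pi$. If $\pi$ stays in a compact subset of $W$, then $\Lambda(\pi)\subset\Lambda_b(\pi)$ by i).

\subsection{The Result}
We begin with two earlier statements. The first is due to Benveniste and Scheinkman \cite{BS}, and the second is Theorem 3 of Hosoya \cite{H}.

\begin{thm}\label{bs}
Let $X=\R^n$, let $T$ be convex, and let $w$ be concave on $T$ and $C^1$ on its interior. If $\V$ is finite near $\bar{x}$, $\bar{y}\in G(\bar{x})$, and $(\bar{x},\bar{y})$ is interior to $T$, then $\V$ is differentiable at $\bar{x}$ with derivative $w_x(\bar{x},\bar{y})$.
\end{thm}

\begin{claimH}
Let $S$ be the closure of $W$, let $w$ be continuous, let $\V$ be finite on $W$, and let $\bar{x}\in W$. Suppose that $\Gamma$ is compact-valued and continuous near $\bar{x}$. Suppose that, for $x,x'$ near $\bar{x}$, the {\bf viability condition} $G(x)\cap\Gamma(x')\neq\emptyset$ holds and $w$ is Lipschitz near each point of $\{x\}\times\mathrm{cl}\,G(x)$. Finally, suppose that $G(\bar{x})\subset W$, that $G$ is upper hemi-continuous at $\bar{x}$, and that $w$ is regular on $\{\bar{x}\}\times(\mathrm{cl}\,G(\bar{x})\cap W)$. Then $\V$ is Lipschitz near $\bar{x}$, and $\pc\V(\bar{x})\subset\pc_xw(\bar{x},\bar{y})$ for some $\bar{y}\in\mathrm{cl}\,G(\bar{x})$.
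\end{claimH}

The Lipschitz assertion is correct, but the inclusion is not.

\begin{exa}\label{ex1}
Let $W=\R$, $\Gamma(x)=[x-1,x+1]$, and $w(x,y)=(x-y)^2$. Then $\V\equiv1/(1-\delta)$ and $G(x)=\{x-1,x+1\}$. If $|x-x'|\le2$, one of these two points lies in $\Gamma(x')$. Thus the hypotheses of Claim H hold everywhere. Yet $\pc\V(x)=\{0\}$ and $\pc_xw(x,x\pm1)=\{\mp2\}$ for every $x$.

A constant constraint does not help. If $\Gamma\equiv\{-1,1\}$ and $w(x,y)=\sin x\sin y$, then $\V$ is even, and hence equals $|\sin x|\sin1$ plus a constant. At $x=0$, the left-hand side of (\ref{single}) is a nondegenerate interval and the right-hand side is a point.
\end{exa}

The point $\bar{y}$ constructed in \cite{H} depends on the direction of differentiation, so that argument only leads to a convex hull over $\bar{y}$. Example \ref{ex1} shows that a statement about a single optimizer must account for the constraint and must allow exceptional states. Our main result does both.

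\begin{thm}\label{main}
Let $X$ be a Banach space, and suppose that i) and ii) hold.
\begin{enumerate}[a)]
\item $\Lambda(\pi)\ne\emptyset$ for every policy path $\pi$ in $W$. If one path $\pi(x)\in\Op(x)$ is chosen arbitrarily for each $x\in W$, then for every $\bar{x}\in W$,
\[\pc\V(\bar{x})=\bigcap_{r>0}\cco\bigcup_{x\in B_r(\bar{x})\cap W}\Lambda(\pi(x)).\]
\item If iii) holds, then for every $\bar{x}\in W$,
\[\pc\V(\bar{x})=\cco\bigcup_{\pi\in\Op(\bar{x})}\Lambda(\pi).\]
\item If $X$ is separable or iii) holds, then for all $\bar{x}$ in a residual subset of $W$,
\[\pc\V(\bar{x})=\Lambda(\pi)\quad\mbox{for every }\pi\in\Op(\bar{x}).\]
\end{enumerate}
\end{thm}

In each formula, the substance is the inclusion $\subset$. If the hypotheses of Claim H hold at each point of $W$, even without regularity, then i) and ii) hold. So does iii), provided that $\mathrm{cl}\,G(x)\subset W$.

We prepare the proof with a lemma. Fix a policy path $\pi$ in $W$. Apply Proposition \ref{pen} to the function $\V(x)-w(x,y)-\delta\V(y)$, which is nonnegative on $T$ by (\ref{B}). This gives $K_t\ge0$ such that $\varphi_t=w-K_td_T$ satisfies
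\begin{equation}\label{gap}
\V(x)-\varphi_t(x,y)-\delta\V(y)\ge0\quad\mbox{for all }(x,y)\mbox{ near }z_t,
\end{equation}
with equality on $\mathrm{gph}\,G$. Let $C(\pi)$ be the set of initial values of the sequences $(p_t)\in\prod_t\pc\V(x_t)$ such that, for all $t$,
\begin{equation}\label{EK}
(p_t,-\delta p_{t+1})\in\pc\varphi_t(z_t).
\end{equation}
This set is convex and weak* compact, and $C(\pi)\subset\Lambda(\pi)\subset\pc\V(x_0)$. The next proof lets the state jump between periods and values the jumps with $\V$. This device was used in continuous time by Clarke and Vinter \cite{CV}.

\begin{lem}\label{key}
Suppose that i) and ii) hold. Let $\pi^j=(x_t^j)$ be policy paths in $W$ with $x^j_t\to x_t$ for each $t$, let $s_j\downarrow0$, and let $v\in X$. Then there exists $p\in C(\pi)$ such that
\[\langle p,v\rangle\ge\limsup_{j\to\infty}\frac{\V(x_0^j)-\V(x_0^j-s_jv)}{s_j}.\]
In particular, $\max_{p\in C(\pi)}\langle p,v\rangle\ge\V^-(x_0;v)$.
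\end{lem}

\begin{proof}
Denote the upper limit by $c$. Fix $N\ge1$ and vectors $\alpha_t,\beta_t\in X$ for $0\le t<N$, and put $\beta_{-1}=-v$ and $\alpha_N=0$. For large $j$ and all $t<N$, (\ref{gap}) holds at $z_t^j+s_j(\alpha_t,\beta_t)$, and holds with equality at $z_t^j$. Subtract the equality from the inequality, multiply by $\delta^t$, and sum over $t<N$. Adding $\V(x_0^j)-\V(x_0^j-s_jv)$ to both sides, we obtain
\begin{align*}
\V(x_0^j)-\V(x_0^j-s_jv)\le&~\sum_{t=0}^N\delta^t\left[\V(x_t^j+s_j\alpha_t)-\V(x_t^j+s_j\beta_{t-1})\right]\\
&-\sum_{t=0}^{N-1}\delta^t\left[\varphi_t(z_t^j+s_j(\alpha_t,\beta_t))-\varphi_t(z_t^j)\right].
\end{align*}
Divide by $s_j$ and let $j\to\infty$. Then
\[c\le\sum_{t=0}^N\delta^t\V^{\circ}(x_t;\alpha_t-\beta_{t-1})+\sum_{t=0}^{N-1}\delta^t(-\varphi_t)^{\circ}(z_t;(\alpha_t,\beta_t)).\]
The right-hand side is the maximum of
\[\langle p_0,v\rangle+\sum_{t=0}^{N-1}\delta^t\left[\langle p_t-\xi_t,\alpha_t\rangle-\langle\delta p_{t+1}+\eta_t,\beta_t\rangle\right]\]
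over $p_t\in\pc\V(x_t)$ for $t\le N$ and $(\xi_t,\eta_t)\in\pc\varphi_t(z_t)$ for $t<N$. By the minimax theorem, one choice of these functionals makes the expression at least $c$ for all $(\alpha_t,\beta_t)_{t<N}$. An affine function that is bounded below is constant. Hence $\xi_t=p_t$, $\eta_t=-\delta p_{t+1}$, and $\langle p_0,v\rangle\ge c$.

Thus the sequences in $\prod_{t\ge0}\pc\V(x_t)$ that satisfy $\langle p_0,v\rangle\ge c$ and (\ref{EK}) for $t<N$ form a nonempty set. These sets are compact in the product of the weak* topologies and decrease with $N$, so they have a common point. The last assertion follows by taking $\pi^j=\pi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We first prove a). Nonemptiness follows from Lemma \ref{key}. Take $r$ with $B_r(\bar{x})\subset W$, and let $\sigma(v)$ be the supremum of $\langle p,v\rangle$ over $\bigcup_{x\in B_r(\bar{x})}\Lambda(\pi(x))$. By the lemma, $\V^-(x;v)\le\sigma(v)$ on $B_r(\bar{x})$. Since $\V$ is absolutely continuous on segments, integration gives $\V^{\circ}(\bar{x};v)\le\sigma(v)$. The inclusion $\subset$ follows by separation. The opposite inclusion holds because $\Lambda(\pi(x))\subset\pc\V(x)$ and $\V^{\circ}(\cdot;v)$ is upper semi-continuous.

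Next, assume iii). If $x^j\to\bar{x}$ and $\pi^j\in\Op(x^j)$, then iii) and a diagonal argument give a subsequence of $(\pi^j)$ that converges coordinatewise to an element of $\Op(\bar{x})$. That is, $\Op$ is compact-valued and upper hemi-continuous as a map into the metrizable space $W^{\mathbb{N}}$. Given $v$, choose $x^j\to\bar{x}$ and $s_j\downarrow0$ such that
\begin{equation}\label{att}
\frac{\V(x^j)-\V(x^j-s_jv)}{s_j}\to\V^{\circ}(\bar{x};v).
\end{equation}
Applying Lemma \ref{key} to a convergent subsequence of paths $\pi^j\in\Op(x^j)$, we find $\pi\in\Op(\bar{x})$ and $p\in\Lambda(\pi)$ with $\langle p,v\rangle\ge\V^{\circ}(\bar{x};v)$. This proves b).

For c), it suffices to show that
\begin{equation}\label{supp}
\max_{p\in C(\pi)}\langle p,v\rangle\ge\V^{\circ}(\bar{x};v)\quad\mbox{for all }v\in X,
\end{equation}
because $C(\pi)$ is convex and weak* compact. If $X$ is separable, this follows from Lemma \ref{key} and Proposition \ref{gs}, and the residual set does not depend on $\pi$. In any Banach space, Lemma \ref{key} and (\ref{att}) give (\ref{supp}) whenever
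\begin{equation}\label{lhc}
\mbox{for each sequence }x^j\to\bar{x}\mbox{ there are }\pi^j\in\Op(x^j)\mbox{ with }\pi^j\to\pi.
\end{equation}
(For static problems, this use of lower hemi-continuity is standard; see \cite[Theorem 1.108]{M}.) Under iii), Fort's theorem applied to $\Op$ gives a residual set of $\bar{x}$ at which (\ref{lhc}) holds for all $\pi\in\Op(\bar{x})$.
\end{proof}

The first corollary is the inclusion of Claim H itself. It requires nothing of later periods.

\begin{cor}\label{cor1}
Let $X$ be separable, and let $\V$ be locally Lipschitz on an open set $W'$. For all $x$ in a residual subset of $W'$, (\ref{single}) holds for every $y\in G(x)$ such that $y\in\Gamma(x')$ for all $x'$ near $x$ and $w(\cdot,y)$ is Lipschitz near $x$.
\end{cor}

\begin{proof}
By (\ref{B}), $\V(x)-\V(x-sv)\le w(x,y)-w(x-sv,y)$ for small $s>0$. On the residual set of Proposition \ref{gs}, we get $\V^{\circ}(x;v)=\V^-(x;v)\le(w(\cdot,y))^{\circ}(x;v)$ for all $v$.
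\end{proof}

The second corollary is a nonconcave and nonsmooth counterpart of the formula in \cite{RS}. It applies when a change in the initial state can be carried along the kinks and constraints without growing too fast.

\begin{cor}\label{cor2}
Suppose that i)--iii) hold, and let $\bar{x}\in W$. Suppose that for each $\pi\in\Op(\bar{x})$ there are bounded linear operators $J_0=\mathrm{id},J_1,J_2,\dots$ on $X$ such that $\E(z_t)$ annihilates $(J_tv,J_{t+1}v)$ for all $t$ and $v$, and $\delta^tL_t\|J_t\|\to0$, where $L_t$ is a Lipschitz constant of $\V$ near $x_t$. Then $\Lambda(\pi)$ consists of one point $p(\pi)$, and
\[\langle p(\pi),v\rangle=\sum_{t=0}^{\infty}\delta^t\langle\zeta_t,(J_tv,J_{t+1}v)\rangle\quad\mbox{for any }\zeta_t\in\pc w(z_t).\]
Moreover, $\V$ is regular at $\bar{x}$, and $\pc\V(\bar{x})=\cco\{p(\pi)\mid\pi\in\Op(\bar{x})\}$.
\end{cor}

\begin{proof}
Let $(p_t)$ be a costate with $p_t\in\pc\V(x_t)$. Both $\zeta_t$ and $(p_t,-\delta p_{t+1})$ lie in $\D(z_t)$. Hence the first $N$ terms of the series add up to $\langle p_0,v\rangle-\delta^N\langle p_N,J_Nv\rangle$, which tends to $\langle p_0,v\rangle$. The formula for $\pc\V(\bar{x})$ is then Theorem \ref{main} b). Lemma \ref{key} in the direction $-v$ gives
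\[\liminf_{s\downarrow0}\frac{\V(\bar{x}+sv)-\V(\bar{x})}{s}\ge\sup_{\pi\in\Op(\bar{x})}\langle p(\pi),v\rangle=\V^{\circ}(\bar{x};v),\]
which is regularity.
\end{proof}

In the first model of Example \ref{ex1}, we can take $J_t=\mathrm{id}$, and we get the correct value $p(\pi)=0$.

In general, however, (\ref{EI}) has many bounded solutions, and one cannot tell which of them belong to $\pc\V$ without knowing $\V$. The next theorem removes this ambiguity at almost every state.

\begin{thm}\label{ae}
Let $X=\R^n$. Suppose that i)--iii) hold and that each policy path in $W$ stays in some compact subset of $W$. Assume one of the following.
\begin{enumerate}
\item[(M)] $w$ and $d_T$ are path differentiable on $\Omega$, and $G$ has a selection $g:W\to W$ that is nondecreasing in the coordinatewise order.
\item[(P)] $\mathrm{gph}\,G$ is covered by convex sets $P_1,\dots,P_m$ such that $\E(z)$ is orthogonal to $P_{\ell}-P_{\ell}$ for all $z\in P_{\ell}\cap\mathrm{gph}\,G$. Moreover, $\liminf_{N}\delta^N\nu_N=0$, where $\nu_N\le m^N$ is the number of words $(\ell_0,\dots,\ell_{N-1})$ such that some policy path has $z_t\in P_{\ell_t}$ for all $t<N$.
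\item[(S)] $T$ and $\Omega$ are semialgebraic, and $w=w_0+w_1$ on $\Omega$, where $w_0$ is $C^1$ and $w_1$ is semialgebraic. Moreover, $\delta<\delta_0$, where $\delta_0>0$ is a constant that depends only on $T$, $\Omega$, and $w_1$.
\end{enumerate}
Then, for almost every $x\in W$, $\V$ is strongly differentiable at $x$ and
\[\pc\V(x)=\Lambda_b(\pi)=\{\nabla\V(x)\}.\]
This holds for $\pi=(g^t(x))_{t\ge0}$ in case (M), and for every $\pi\in\Op(x)$ in cases (P) and (S).
\end{thm}

Case (M) puts no restriction on $\delta$. Case (P) is meant for linear constraints and for kinks along hyperplanes. By the gradient formula of subsection 2.1, the theorem determines $\pc\V$ at {\it every} state: it is the convex hull of the limits of these unique initial costates at nearby states.

\begin{proof}
Let $Z$ be the set of $x\in W$ such that $\Lambda_b(\pi)$ has more than one element for one of the paths $\pi$ named in the theorem. We show in each case that $Z$ is null, and then deduce the conclusion. If $x\in Z$, the difference of two bounded costates is a bounded sequence $(q_t)$ such that
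\begin{equation}\label{q}
q_0\ne0,\qquad(q_t,-\delta q_{t+1})\in\E(z_t)\quad\mbox{for all }t.
\end{equation}
Any nonzero multiple of $(q_t)$ has the same properties.

We also record a consequence of Proposition \ref{curve}. Suppose that $w$ and $d_T$ are path differentiable on $\Omega$, as they are in cases (M) and (S). Let $\gamma$ be an almost everywhere differentiable map from an interval into $T\cap\Omega$. Since $0\in\pc d_T(z)$ for $z\in T$,
\begin{equation}\label{orth}
\E(\gamma(s))\mbox{ is orthogonal to }\gamma'(s)\mbox{ for almost all }s.
\end{equation}

{\bf Case (M).} Let $W_1$ be the set of points at which all iterates $g^t$ are continuous. It is a Borel set. Put $e=(1,\dots,1)$. The order interval $[x-se,x+se]$ is a neighborhood of $x$ for $s>0$. Hence $g^t$ is continuous at $x$ as soon as the monotone map $s\mapsto g^t(x+se)$ is continuous at $0$. Therefore $W\setminus W_1$ meets each line parallel to $e$ in a countable set, and is null. For $x\in W_1$, the path $\pi=(g^t(x))$ satisfies (\ref{lhc}), so
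\begin{equation}\label{mono}
\pc\V(x)=\Lambda(\pi)\subset\Lambda_b(\pi).
\end{equation}

Let $e_i$ be the $i$-th unit vector. Let $Z_i$ be the set of $x\in W_1$ for which (\ref{q}) has a bounded solution along $(g^t(x))$ with $\langle q_0,e_i\rangle\ne0$. The formula defining $\E$ makes sense on all of $\Omega$ and gives a $\sigma$-compact graph. Thus $Z_i$ is the projection of a Borel subset of $\R^n\times(\R^n)^{\mathbb{N}}$, and is Lebesgue measurable.

Take a segment $\{a+se_i\mid 0\le s\le b\}\subset W$, and put $\gamma_t(s)=g^t(a+se_i)$. These maps are nondecreasing, hence differentiable almost everywhere, and
\[\int_0^b\|\gamma_t'(s)\|\,ds\le\sqrt{n}\,\|\gamma_t(b)-\gamma_t(0)\|.\]
The right-hand side is bounded in $t$, because the paths from the two endpoints are bounded. So $\sum_t\delta^t\|\gamma_t'\|$ is integrable, and $\delta^t\gamma_t'(s)\to0$ for almost all $s$. Apply (\ref{orth}) to each curve $(\gamma_t,\gamma_{t+1})$. For almost all $s$, every bounded solution to (\ref{q}) along $(\gamma_t(s))$ then satisfies
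\[\langle q_0,e_i\rangle=\delta\langle q_1,\gamma_1'(s)\rangle=\dots=\delta^t\langle q_t,\gamma_t'(s)\rangle\to0.\]
By Fubini's theorem, each $Z_i$ is null, and so is $Z$. Together with (\ref{mono}), this proves the theorem in case (M).

{\bf Case (P).} For an integer $R$, consider all pairs of a policy path $(x_t)$ and a solution $(q_t)$ to (\ref{q}) such that $\|q_0\|=1$ and $\|x_t\|,\|q_t\|\le R$ for all $t$. Let $Z^R$ be the set of their initial states, so that $Z\subset\bigcup_RZ^R$.

Fix $N$. For each word of length $N$ that is followed by such a pair, select one pair $(x_t),(q_t)$. If the path $(x_t')$ of any other such pair follows the same word, then orthogonality gives
\[\langle q_t,x_t'-x_t\rangle=\delta\langle q_{t+1},x_{t+1}'-x_{t+1}\rangle\quad\mbox{for }t<N.\]
Hence $|\langle q_0,x_0'-x_0\rangle|\le2R^2\delta^N$. Thus $Z^R$ is covered by $\nu_N$ slabs of width $4R^2\delta^N$, and its outer measure is at most $4R^2(2R)^{n-1}\delta^N\nu_N$. It follows that $Z$ is null.

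{\bf Case (S).} We prove a quantitative Sard estimate in the spirit of Yomdin \cite{Y}. The point is that its constant grows only exponentially with the horizon.

Since $\pc w=\nabla w_0+\pc w_1$, the graph of $\E$ is a semialgebraic set that does not depend on $w_0$ or $\delta$. For $N\ge1$, $R,\eta>0$, and $1\le i\le n$, consider the following system in $x_0,\dots,x_N$ and $Q_0,\dots,Q_N$:
\begin{equation}\label{sys}
\begin{gathered}
z_t\in T\cap\Omega,\quad (Q_t,-Q_{t+1})\in\E(z_t)\quad(t<N),\\
\|x_0\|\le R,\quad\|x_N\|\le R,\quad\langle Q_0,e_i\rangle=1,\quad\|Q_N\|\le\eta.
\end{gathered}
\end{equation}
Let $Y_i(N,R,\eta)$ be the semialgebraic set of $x_0$ for which it has a solution. We claim that there is $A>1$, depending only on $\E$, such that
\begin{equation}\label{sard}
\mathrm{meas}\,Y_i(N,R,\eta)\le A^N(2R)^{n}\eta.
\end{equation}
All constants implicit in $O(\cdot)$ below depend only on $n$ and $\E$.

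Fix a line $\{a+se_i\mid s\in\R\}$. Let $\Sigma\subset\R^{1+n}$ be the set of $(s,y)$ such that (\ref{sys}) has a solution with $x_0=a+se_i$ and $x_N=y$. Let $I$ be the projection of $\Sigma$ to the $s$-axis.

Every semialgebraic set is the projection of the zero set of one polynomial: replace an inequality $h>0$ by $hu^2=1$, a conjunction by a sum of squares, and a disjunction by a product. Do this once for the graph of $\E$, introduce slack variables for the three norm inequalities, and add the squares of all the equations. Then $\Sigma$ is defined by a single equation of degree $O(1)$ with $O(N)$ existentially quantified variables. By Proposition \ref{qe}, it has a quantifier-free description by $2^{O(N)}$ polynomials of degree $2^{O(N)}$.

For $s\in I$, select $y(s)$ with $(s,y(s))\in\Sigma$ one coordinate at a time, as follows. Given $y_1(s),\dots,y_{k-1}(s)$, the possible values of the $k$-th coordinate form a nonempty bounded semialgebraic subset of $\R$. Let $y_k(s)$ be the midpoint of its leftmost connected component. The graph of $y_k$ is defined from $\Sigma$ by a first-order formula whose shape depends only on $n$. By Proposition \ref{qe} again, this graph is described by at most $M$ polynomials of degree at most $M$, where $M=2^{O(N)}$.

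All but finitely many level sets $\{s\mid y_k(s)=c\}$ are finite. Each point of a finite level set is a root of one of the nonzero univariate polynomials obtained by fixing $c$, since otherwise all signs would be constant near that point. So such a level set has at most $M^2$ points. As $|y_k|\le R$, a change of variables on each monotone piece gives
\[\int_I|y_k'(s)|\,ds\le2RM^2.\]

Now complete $x_0(s)=a+se_i$ and $x_N(s)=y(s)$ to a solution $x_t(s),Q_t(s)$ of (\ref{sys}) that is semialgebraic in $s\in I$. We need no bound on its complexity. By (\ref{orth}), $\langle Q_t,x_t'\rangle=\langle Q_{t+1},x_{t+1}'\rangle$ almost everywhere on $I$. Therefore
\[1=\langle Q_0(s),e_i\rangle=\langle Q_N(s),y'(s)\rangle\le\eta\|y'(s)\|\]
almost everywhere. Integrating, we see that $I$ has length at most $2nRM^2\eta$. Fubini's theorem yields (\ref{sard}).

Put $\delta_0=1/A$. If $x\in Z$, scale $(q_t)$ so that $\langle q_0,e_i\rangle=1$ for some $i$, and take an integer $R$ that bounds all $\|x_t\|$ and $\|q_t\|$. The choice $Q_t=\delta^tq_t$ shows that $x\in Y_i(N,R,R\delta^N)$ for every $N$. By (\ref{sard}), the intersection of these sets over $N$ is null when $\delta<\delta_0$. Hence $Z$ is null.

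{\bf Conclusion in cases (P) and (S).} By Rademacher's theorem, almost every $x\in W$ lies outside $Z$ and is a point of differentiability of $\V$. Take such an $x$ and any $\pi\in\Op(x)$. Since $\emptyset\ne C(\pi)\subset\Lambda(\pi)\subset\Lambda_b(\pi)$, these sets consist of the same single point $p$. Lemma \ref{key} gives $\langle p,v\rangle\ge\langle\nabla\V(x),v\rangle$ for all $v$, so $p=\nabla\V(x)$. Theorem \ref{main} b) now gives $\pc\V(x)=\{\nabla\V(x)\}$.
\end{proof}

\begin{table}[t]
\centering\small
\begin{tabular}{|l|c|c|c|l|}\hline
&Concavity&Regularity&Viability&Where valid\\ \hline
Theorem \ref{bs}&yes&$C^1$&interiority&interior solutions\\ \hline
Claim H&no&yes&yes&possibly nowhere\\ \hline
Theorem \ref{main} a), b)&no&no&no&everywhere\\ \hline
Theorem \ref{main} c)&no&no&no&residual set\\ \hline
Theorem \ref{ae}&no&no&no&almost everywhere\\ \hline
\end{tabular}
\caption{Principal hypotheses and range of validity}\label{tab}
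\end{table}

Table \ref{tab} summarizes the comparison. The next example shows that the restrictions in our two theorems cannot simply be dropped.

\begin{exa}\label{ex2}
Let $\lambda\ge3$ be an integer with $\delta\lambda\ge1$. Put $f(a)=\mathrm{dist}(\lambda a,2\mathbb{Z})$ on $[0,1]$, and extend $f$ continuously to $\R$ by constants. On $[0,1]$, $f$ preserves Lebesgue measure and $f^t(a)=\mathrm{dist}(\lambda^ta,2\mathbb{Z})$. For $x=(a,b,c)\in W=S=\R^3$, let
\[\Gamma(x)=\left\{\left(f(a),\frac{b}{2},\frac{c}{\delta\lambda}\right),\ (-2,0,0)\right\}.\]
Call these two choices continuing and stopping. Let $w(x,y)=0$ if $y_1>-1$, and $w(x,y)=c(b-a)_+$ if $y_1<-1$. The data are semialgebraic, and $w$ is locally Lipschitz on $\Omega=\{y_1\ne-1\}$. Only the first stop earns anything, so
\[\V(a,b,c)=\sup_{t\ge0}\ c_+\lambda^{-t}\left(2^{-t}b-f^t(a)\right)_+.\]
Because $\lambda^{-t}f^t$ is $1$-Lipschitz, i) holds. Since $\Gamma$ has two continuous branches, ii) and iii) hold too. All feasible paths are bounded.

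Fix $0<b<1/4$ and $c>0$. The set of $a\in\,]0,1[$ such that $f^t(a)>2^{-t}b$ for all $t$ has measure at least $1-2b$. At such a point, $\V$ attains its minimum $0$. On the other hand, $\V(\cdot,b,c)$ is positive at the zeros of the $f^t$, which are dense in $[0,1]$. Near each of these zeros in $]0,1[$, it is the maximum of finitely many piecewise affine functions with slopes $\pm c$. Hence $\pc\V(a,b,c)$ contains both $0$ and a nonzero vector. So $\V$ fails to be strongly differentiable on a set of positive measure. On this set, stopping at once is optimal. For a path $\pi$ that does so, $w$ vanishes near $z_0$ and $T$ is locally $\R^3\times\{(-2,0,0)\}$, so $\Lambda(\pi)=\{0\}\neq\pc\V(a,b,c)$.

Finally, we count words. Divide the continuing branch of $T$ according to the position of $a$ relative to the points $0,1/\lambda,\dots,1$, and the stopping branch according to the sign of $b-a$. These cells have the orthogonality property in (P). A path that continues for $t$ periods follows one of at most $2\lambda^t+3$ words. After the first stop, the word is determined by the later choices. Therefore
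\[\nu_N\le2\lambda^N+3+\sum_{t<N}3(2\lambda^t+3)2^{N-t-1}=O(\lambda^N).\]
\end{exa}

We draw four conclusions. The residual set in Theorem \ref{main} c) need not have full measure. Monotonicity cannot be omitted from (M). The constant $\delta_0$ in (S) must depend on the model, since such an example exists for every $\delta$. Lastly, the threshold in (P) is sharp: for $\delta=1/\lambda$, the sequence $\delta^N\nu_N$ is bounded and the conclusion fails.

It remains to give a sufficient condition for i). The viability condition is the case $y'=y$ of the following lemma.

\begin{lem}\label{lip}
Let $\V$ be finite on $W$. Let $U\subset W$, let $r,L,M>0$, and let $1\le\kappa<1/\delta$. Suppose that the following hold for all $x\in U$ and $x'\in W$.
\begin{enumerate}[1)]
\item If $\|x-x'\|\le\kappa r$, then $\V(x)-\V(x')\le M$.
\item If $\|x-x'\|<r$, then there are $y\in G(x)$ and $y'\in\Gamma(x')$ such that $w(x,y)-w(x',y')\le L\|x-x'\|$, and either $y'=y$, or else $y\in U$, $y'\in W$, and $\|y-y'\|\le\kappa\|x-x'\|$.
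\end{enumerate}
Then $\V$ is locally Lipschitz on the interior of $U$.
\end{lem}

\begin{proof}
Put $K=\max\{L/(1-\delta\kappa),M/r\}$. Let $\theta$ be the supremum of $\V(x)-\V(x')-K\|x-x'\|$ over the pairs in 1). Then $0\le\theta\le M$. The expression is nonpositive if $\|x-x'\|\ge r$, or if $y'=y$ in 2). Otherwise, by (\ref{B}), it is at most
\[(L-K)\|x-x'\|+\delta(K\kappa\|x-x'\|+\theta)\le\delta\theta.\]
Hence $\theta\le\delta\theta$, so $\theta=0$. For $x,x'\in U$, we can interchange the two points.
\end{proof}

The bound on $\kappa$ is sharp. Take $f$ as in Example \ref{ex2} but with $\lambda=2$, and let $\Gamma(x)=\{f(x)\}$, $w(x,y)=y$, and $\delta=1/2$. Then 1) and 2) hold with $\delta\kappa=1$, while on $[0,1]$ the value function is twice Takagi's nowhere differentiable function.

\subsection{Application to Economic Models}
Consider the Ramsey--Cass--Koopmans model with a floor on investment:
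\begin{align}
\max~~~~~&\sum_{t=0}^{\infty}\delta^tu(c_t)\nonumber\\
\mbox{subject to }~&c_t=F(k_t)-k_{t+1},\quad \beta k_t\le k_{t+1}\le F(k_t).\label{RCK}
\end{align}
Here $F(k)$ is output plus undepreciated capital, net of government expenditure, and $0\le\beta<1$. The case $\beta=0$ is the model of \cite{H}. If $\beta$ is one minus the depreciation rate, investment is irreversible. See Kamihigashi and Roy \cite{KR} for the dynamics of nonsmooth models of this kind.

The hypotheses of Claim H can fail here in two ways. If $\beta>0$ and $G(k)=\{\beta k\}$, then $G(k)\cap\Gamma(k')=\emptyset$ for all $k'>k$. If consumption is at a kink of a concave $u$, then $w(k,y)=u(F(k)-y)$ is not regular.\footnote{Proposition 7 of \cite{H}, which is used there to treat kinked utility, states that concave functions are regular. The function $-|x|$ is not regular at $0$.} Neither is an obstacle for our results.

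\begin{prop}\label{rck}
Let $u:\R_+\to\R\cup\{-\infty\}$ be continuous, strictly increasing, and concave, with $(u(c)-u(0))/c\to+\infty$ as $c\downarrow0$. Let $F:\R_+\to\R_+$ be continuous, and path differentiable on $\R_{++}$. Suppose that $F(0)=0$, that $F(k)-\beta k$ is nondecreasing, and that $F(k)<k$ for large $k$. Suppose also that there are $k_*>0$ and $\rho>1/\delta$ such that $F(k')-F(k)\ge\rho(k'-k)$ for $0\le k\le k'\le k_*$. Then (\ref{RCK}) satisfies the hypotheses of Theorem \ref{ae}, case (M), with $W=\R_{++}$ and $g=\max G$. The Euler inclusion is equivalent to the existence of $\mu_t\in\pc u(c_t)$ and $\phi_t\in\pc F(k_t)$ such that
\begin{equation}\label{ER}
\begin{gathered}
p_t=\mu_t(\phi_t-\beta)+\beta\delta p_{t+1},\\
\delta p_{t+1}\le\mu_t,\qquad(\mu_t-\delta p_{t+1})(k_{t+1}-\beta k_t)=0.
\end{gathered}
\end{equation}
\end{prop}

Thus $\V$ is strongly differentiable at almost every $k$, and at almost every $k$, each bounded solution to (\ref{ER}) along $(g^t(k))$ satisfies
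\[\V'(k)=p_0=\sum_{t=0}^{\infty}(\beta\delta)^t\mu_t(\phi_t-\beta).\]
In one dimension, the complement of $W_1$ in the proof of Theorem \ref{ae} is countable. So for all but countably many $k$, every element of $\pc\V(k)$ has this form along the single path $(g^t(k))$. For $\beta=0$, this gives $\pc\V(k)\subset\pc u(c_0)\,\pc F(k)$. These statements allow logarithmic or kinked utility, and nonconcave or kinked $F$.

\section{Conclusion}
The envelope inclusion with one optimizer and a partial differential can fail at every state. When it is formulated with costates, it holds generically without regularity or interiority, and a convex hull version holds everywhere. In monotone, polyhedral, and semialgebraic models, under the conditions of Theorem \ref{ae}, bounded costates determine the Clarke differential completely. Our constant $\delta_0$ in the semialgebraic case comes from quantifier elimination and may be very small. We have not determined its best value for a given model.

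\appendix
\section{Proofs of Several Results}

\subsection{Proof of Proposition \ref{pen}}
Let $z'\in B_r(z)$. Since $d_T(z')<r$, there are $z^j\in T\cap B_{2r}(z)$ with $\|z^j-z'\|\to d_T(z')$. Then $f(z')+K\|z^j-z'\|\ge f(z^j)\ge0$, and we pass to the limit. \qed

\subsection{Proof of Proposition \ref{gs}}
We have $f^-\le f^{\circ}$, and both are Lipschitz in $v$. By separability, it suffices to treat one $v$. The set where $f^-(x;v)<f^{\circ}(x;v)$ is covered by the following sets $A_{q,m}$, with $q$ rational and $m$ a positive integer. A point $x$ belongs to $A_{q,m}$ if $B_{(\|v\|+1)/m}(x)\subset U$, $f^{\circ}(x;v)>q$, and
\[f(x)-f(x-sv)\le qs\quad\mbox{for }0<s<1/m.\]
Suppose that $A_{q,m}$ is dense in some open ball. By continuity, the displayed inequality holds throughout that ball. Then $f^{\circ}(\cdot;v)\le q$ on the ball, so the ball does not meet $A_{q,m}$, a contradiction. Hence each $A_{q,m}$ is nowhere dense. \qed

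\subsection{Proof of Proposition \ref{curve}}
Let $I_m$ be the set of $s\in I$ such that $\|\gamma(s')-\gamma(s)\|\le m|s'-s|$ for all $s'\in I$ with $|s'-s|<1/m$. These sets cover the points of differentiability. Split each $I_m$ into countably many pieces of diameter less than $1/m$, each of which is mapped into a closed ball contained in $\Omega$. On such a piece, $\gamma$ is Lipschitz. Extend it coordinatewise and project onto the ball. This gives a Lipschitz curve $\tilde{\gamma}$ in $\Omega$ that agrees with $\gamma$ on the piece. The two derivatives agree at each non-isolated point of the piece at which both exist, hence almost everywhere on it. Now apply the definition of path differentiability to $\tilde{\gamma}$. \qed

\subsection{Proof of Proposition \ref{rck}}
For large $K$, feasible paths from $[0,K]$ stay in $[0,K]$ and form a compact set in the product topology. After $u(K)$ is subtracted from $u$, the objective is a decreasing limit of continuous partial sums, so it is upper semi-continuous. Hence solutions exist, and $\V$ is upper semi-continuous and bounded above on $[0,K]$.

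For $k_0>0$, put $m=\min\{k_0,k_*\}$. The path $k_{t+1}=\max\{\beta k_t,m\}$ has $c_t\ge(\rho-1)m>0$. So $\V$ is finite on $W$, and the policy paths from $W$ are exactly the solutions. Also, $\V$ is nondecreasing, because the investments $k_{t+1}-\beta k_t$ can be copied from a larger stock without lowering consumption.

We next show that no solution with $k_0>0$ converges to $0$. Suppose that one does, so that $c_t\to0$. Choose $t_0$ with $k_{t_0}>0$ and $k_s<k_*/2$ for all $s>t_0$. Some $c_s$ with $s\ge t_0$ is positive, since otherwise capital would grow by at least the factor $\rho$ in each later period. Let $t$ be the last date at which $\max_{s\ge t_0}c_s$ is attained. Then $\sup_{s>t}c_s<c_t$. Take $0<\varepsilon<k_*/2$ with $\sup_{s>t}c_s+\rho\varepsilon\le c_t-\varepsilon$, and raise $k_{t+1+j}$ by $\beta^j\varepsilon$ for each $j\ge0$. The new path is feasible. Consumption falls by $\varepsilon$ at date $t$, and rises by at least $(\rho-\beta)\beta^j\varepsilon$ at date $t+1+j$. By concavity, the objective rises by at least
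\[\delta^t\left(u(c_t)-u(c_t-\varepsilon)\right)\left(\frac{\delta(\rho-\beta)}{1-\delta\beta}-1\right)>0,\]
a contradiction. In particular, $G(k)\subset W$ for $k\in W$.

Optimal consumption is positive. Indeed, suppose that a solution from $W$ has $c_0=0$, so that $u(0)$ is finite. Never consuming is not optimal, so there is a first date $s$ with $c_s>0$. Consume $\varepsilon$ at date $0$ and nothing at dates $1,\dots,s-1$, and then return to $k_{s+1}$. For small $\varepsilon$, this is feasible and lowers $c_s$ by $O(\varepsilon)$, because $F$ is nondecreasing and locally Lipschitz on $W$. The gain $u(\varepsilon)-u(0)$ exceeds the loss, a contradiction.

Let $y\in G(k)$ and $c=F(k)-y>0$. If $k'<k$ and $F(k)-F(k')<c$, then $y\in\Gamma(k')$, and so
\begin{equation}\label{LV}
0\le\V(k)-\V(k')\le u(c)-u(c-F(k)+F(k')).
\end{equation}
Thus $\V$ is left-continuous on $W$. Being nondecreasing and upper semi-continuous, it is also right-continuous. It follows that $G$ has a closed graph over $W$. As $G$ is locally bounded, iii) holds. Consequently, $c$ is locally bounded away from $0$, and (\ref{LV}) gives i).

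Near $\mathrm{gph}\,G$, the set $T$ coincides with the half-plane $\{y\ge\beta k\}$. So on a suitable neighborhood $\Omega\subset\{k>0,\ y<F(k)\}$ of $\mathrm{gph}\,G$, both $d_T$ and $w(k,y)=u(F(k)-y)$ are path differentiable. In particular, ii) holds.

Monotonicity follows from the exchange argument of Topkis \cite{T}. Let $k<k'$, $y\in G(k)$, and $y'\in G(k')$, and suppose that $y>y'$. Then $y'\in\Gamma(k)$ and $y\in\Gamma(k')$. Concavity of $u$ gives $w(k,y')+w(k',y)\ge w(k,y)+w(k',y')$. Hence $y'\in G(k)$ and $y\in G(k')$. So both $\max G$ and $\min G$ are nondecreasing. The path generated by $\min G$ is monotone in $t$ and does not tend to $0$. It bounds every policy path from the same state from below. Thus each policy path stays in a compact subset of $W$.

Finally, the chain rule shows that $\pc w(k,y)$ is contained in the convex set
\[\{\mu(\phi,-1)\mid\mu\in\pc u(c),\ \phi\in\pc F(k)\},\qquad c=F(k)-y.\]
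Since $k$ and $c$ can be varied independently, each corner of this set is a limit of gradients of $w$. So the two sets are equal. The cone generated by $\pc d_T(k,y)$ consists of the vectors $\nu(\beta,-1)$ with $\nu\ge0$ and $\nu(y-\beta k)=0$. Hence (\ref{EI}) reads $p_t=\mu_t\phi_t-\beta\nu_t$ and $\delta p_{t+1}=\mu_t-\nu_t$. Eliminating $\nu_t$ gives (\ref{ER}). \qed

\end{document}
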